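\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sr}{\mathcal{S}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ADA}{\texttt{ADA}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\FCR}{FCR}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Poi}{Poi}

\title{Online Selective Conformal Prediction:\\ How Large Are the Errors of Adaptive Calibration?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online selective conformal inference, it is natural to calibrate on the past points that could be swapped with the selected test point without changing any selection decision. This adaptive strategy (\ADA) is known to be invalid. We determine how large its error can be under decision driven selection rules. Its selection-conditional coverage can be arbitrarily close to zero. Its false coverage rate (FCR), in contrast, is $O(\alpha\sqrt{\log(1/\alpha)})$ for every rule and every horizon. More precisely, for horizons $T\ge\alpha^{-2}$ and $\lambda=\min\{\log\log T,\log(1/\alpha)\}$, the worst-case FCR has order $\alpha\sqrt\lambda$, and it equals $(0.638\ldots+o(1))\,\alpha\sqrt\lambda$ as $\lambda\to\infty$. If the number of selections grows faster than $\log T$, the limiting FCR is at most $2\alpha$, and deterministic rules come arbitrarily close to $2\alpha-\alpha^2$.
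\end{abstract}

\section{Introduction}

\emph{Conformal prediction} \citep{vovk} turns a fitted model into prediction intervals by ranking the score of a test point among the scores of calibration points. If all these points are exchangeable, the interval misses the label with probability at most $\alpha$. In \emph{online selective} conformal inference, points $Z_t=(X_t,Y_t)$ arrive one at a time, and an interval $\widehat C_t(X_t)$ is issued only when a selection indicator $S_t$ equals one. Selection disturbs exchangeability, so the calibration points have to be chosen with care.

Two guarantees are commonly sought. The first is \emph{selection-conditional coverage},
\[
\Prob\{Y_t\in\widehat C_t(X_t)\mid S_t=1\}\ge1-\alpha .
\]
The second is control of the \emph{false coverage rate} \citep{weinstein},
\[
\FCR(T)=\E\Big[\frac{\sum_{t=0}^TS_t\Ind{Y_t\notin\widehat C_t(X_t)}}{1\vee N_T}\Big],\qquad N_T=\sum_{t=0}^TS_t .
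\]

An early version of \citet{bao} proposed the \emph{adaptive} calibration strategy \ADA. It keeps exactly those past points whose exchange with the test point would leave all decisions intact. \citet{sale} showed that this pairwise symmetry does not give the joint symmetry needed for the conformal argument, and their simulations exhibit violations of both guarantees. They and later authors then developed valid replacements (Section~\ref{sec:related}).

This leaves a quantitative question: \emph{how wrong can \ADA\ be?} Several conformal and permutation methods that lack exact symmetry lose only a factor of two, while others lose everything. We know of no previous upper or lower bound for \ADA. We find that the answer depends on the metric.
\begin{itemize}
\item Selection-conditional coverage can fail completely (Proposition~\ref{prop:scc}).
\item The worst-case FCR exceeds $\alpha$ by a factor of order $\sqrt{\min\{\log\log T,\log(1/\alpha)\}}$, and we identify the leading constant (Theorem~\ref{thm:main}). Thus no constant factor suffices for all $\alpha$, but the factor stops growing with the horizon.
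\item When $N_T\gg\log T$, the factor is at most two, and two is optimal (Theorem~\ref{thm:two}).
\end{itemize}

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:kernel} represents \ADA\ through a random kernel. Sections~\ref{sec:scc} and~\ref{sec:fcr} treat the two metrics in turn. Related work and a discussion follow. Auxiliary facts are in Appendix~\ref{app:prelim}, and the longer proofs are in Appendix~\ref{app:proofs}.

\section{Problem Setup}\label{sec:setup}

Let $Z_0,Z_1,\ldots$ be i.i.d.\ with law $P$ on a standard Borel space $\Z$, and let $R$ be a fixed non-conformity score. Write $|E|=P(E)$ for $E\subseteq\Z$, and use $\#$ for cardinality. We attach to each point an independent uniform variable that the procedure never uses. This makes $P$ atomless and lets us order tied scores in proofs. By de Finetti's theorem, our upper bounds on the FCR also hold for infinite exchangeable sequences.

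Put $S_t=\Sr_t(X_t)$ and $\F_t=\sigma(S_0,\ldots,S_t)$. The rule $\Sr_t$ is \emph{decision driven} if it is $\F_{t-1}$-measurable, and all rules below are of this kind. Offline data are included by selecting nothing during an initial period, which then counts towards $T$. Define
\[
A_t=\{(x,y):\Sr_t(x)=1\},\qquad p_t=|A_t|.
\]
We call $A_t$ and $A_t^c$ the \emph{cells} of rule $t$. The cell containing $Z_t$ is denoted by $B_t$, and $q_t=|B_t|$.

When $S_t=1$, \ADA\ \citep[strategy (iv) in][]{sale} uses the calibration indices
\[
\D_t=\{j<t:\Sr_t(X_j)=1,\ \Sr_j(X_t)=\Sr_j(X_j)\}=\{j<t:Z_j\in A_t,\ Z_t\in B_j\}.
\]
It reports the usual conformal set, so that
\begin{equation}\label{eq:error}
Y_t\notin\widehat C_t(X_t)\iff 1+\#\{j\in\D_t:R(Z_j)\ge R(Z_t)\}\le\alpha(1+\#\D_t).
\end{equation}
We call the indices counted on the left \emph{competitors}. Let
\[
r_t=\Prob\{Y_t\notin\widehat C_t(X_t)\mid\F_{t-1},S_t=1\},
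\]
with $r_t=0$ if $p_t=0$. The \emph{strong} selection-conditional coverage of \citet{sale} is the requirement $r_t\le\alpha$.

A sequence of decisions determines the cells $B_0,\ldots,B_T$, and it occurs exactly when $Z_j\in B_j$ for every $j$. Hence, given the decisions, the $Z_j$ are independent with laws $P(\cdot\mid B_j)$. As in \citet{weinstein} and \citet{sale}, conditioning on $\F_T$ gives
\begin{equation}\label{eq:fcr}
\FCR(T)=\E\Big[\frac{\sum_{t\le T}S_tr_t}{1\vee N_T}\Big].
\end{equation}
Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. A subscript indicates dependence on a parameter.

\section{The Adaptive Strategy as a Kernel}\label{sec:kernel}

Define
\[
G_t(z,z')=\sum_{j<t}\frac{\Ind{z,z'\in B_j}}{q_j},\qquad
Q_t(E)=\iint_{E\times E}G_t=\sum_{j<t}\frac{|E\cap B_j|^2}{q_j},
\]
where integrals are with respect to $P$. Fix $t$ and the history, and abbreviate $A=A_t$, $p=p_t$, $Q=Q_t$. For a test value $z\in A$, let $M(z)$ be the size of the calibration set and $K(z)$ the number of competitors. Both are sums of independent indicators, with means
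\[
m(z)=\int_AG_t(z,z')\,dP(z'),\qquad k(z)=\int_AG_t(z,z')\Ind{R(z')\ge R(z)}\,dP(z').
\]
If $\err(z)$ is the probability that $1+K(z)\le\alpha(1+M(z))$, then $pr_t=\int_A\err$. The Cauchy--Schwarz inequality and the symmetry of $G_t$ give, for $E\subseteq A$,
\begin{equation}\label{eq:basic}
\int_Em\le\sqrt{Q(E)Q(A)},\qquad\int_Ek\ge\frac{Q(E)}2 .
\end{equation}
These inequalities persist if all sums are restricted to a subset of the indices $j$. The second also persists if only competitors lying in a given superset of $E$ are counted.

\begin{lemma}\label{lem:level}
Let $\alpha\le1/4$, $t\ge1$ and $E_\beta=\{z\in A:1+k(z)\le\beta m(z)\}$. Then
\begin{equation}\label{eq:layer}
\err(z)\le\Big(\frac{15\alpha m(z)}{1+k(z)}\Big)^2,\qquad\text{and hence}\qquad pr_t\le\int_0^1|E_{15\alpha/\sqrt v}|\,dv .
\end{equation}
Suppose that $\Lambda\ge0$ satisfies
\begin{equation}\label{eq:Lambda}
t|E|^2\le8Q(E)+\Lambda|E|\quad\text{for all }E.
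\end{equation}
Then
\begin{equation}\label{eq:level}
Q(E_\beta)\le4\beta^2Q(A),\qquad|E_\beta|\le\tfrac12\beta^2Q(A),\qquad|E_\beta|\le6\beta\sqrt{Q(A)/t}+\Lambda/t .
\end{equation}
\end{lemma}

\begin{proof}
An error forces $M\ge3$, so its indicator is at most $3\alpha^2M(M-1)/(1+K)^2$. Expand $M(M-1)$ over ordered pairs of indices. Deleting a pair from $K$ makes the rest independent of that pair and shrinks $1+K$ by a factor of at most three. Thus $\err\le27\alpha^2m^2\,\E(1+K)^{-2}$. Moreover,
\[
\E(1+K)^{-2}\le2\int_0^1s\,\E(1-s)^K\,ds\le2\int_0^1se^{-ks}\,ds\le\min\{1,2/k^2\}\le\frac8{(1+k)^2}.
\]
This proves \eqref{eq:layer}. For $E=E_\beta$, \eqref{eq:basic} gives $|E|+Q(E)/2\le\beta\sqrt{Q(E)Q(A)}$, which implies the first two bounds in \eqref{eq:level}. The third follows by inserting the first into \eqref{eq:Lambda}.
\end{proof}

The compensator of $G_t$ is $\overline G_t(z,z')=\#\{j<t:z,z'\text{ lie in the same cell of rule }j\}$. Since each rule has two cells,
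\begin{equation}\label{eq:comp}
\tfrac12t|E|^2\le\iint_{E\times E}\overline G_t\le t|E|^2 .
\end{equation}
The next two lemmas hold for every $P$ and every sequence of rules. Both are uniform over all measurable sets, which is needed because $A_t$ depends on the history.

\begin{lemma}\label{lem:conc}
For each $n$ there is an $\F_{n-1}$-measurable $\Xi^{(n)}\ge1$, with $\Prob(\Xi^{(n)}>1+x)\le e^{-x}$ for $x\ge0$, such that
\[
\Big|\iint_{E\times E}\varphi\,(G_t-\overline G_t)\Big|\le12|E|\Big(\sqrt{n|E|\,\Xi^{(n)}}+\Xi^{(n)}\Big)
\]
for all $t\le n$, all $E$ and all measurable $\varphi:E\times E\to[0,1]$.
\end{lemma}

\begin{lemma}\label{lem:deplete}
Let $\eps\in(0,1)$. There are $c_\eps,C_\eps>0$ such that, for $1\le u\le c_\eps n$,
\[
\Prob\big\{\text{some }E\text{ has }|E|\ge u/n\text{ and }Q_n(E)\le c_\eps u^2/n\big\}\le C_\eps e^{-(1-\eps)u}.
\]
\end{lemma}

For $t\ge1$, put $\Xi_t=\Xi^{(n)}$, where $n$ is the power of two in $[t,2t)$. Lemma~\ref{lem:conc} and \eqref{eq:comp} show that \eqref{eq:Lambda} holds with $\Lambda=C\Xi_t$, and that
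\begin{equation}\label{eq:Qupper}
Q_t(E)\le2t|E|^2+C\Xi_t|E|\quad\text{for all }E.
\end{equation}

\section{Selection-Conditional Coverage}\label{sec:scc}

We begin with a construction that shows how \ADA\ can be misled.

\begin{example}[Watching the large scores]\label{ex:watch}
Let $X=(V,\omega_0,\omega_1,\ldots)$ have independent uniform coordinates, and let the score be $1-V$. (Take $Y=1-V$ and the absolute residual of the zero predictor.) The \emph{watch rule} with parameters $(u,a,n)$ at time $j$ is
\[
A_j=\{V\le u/n,\ \omega_j>a\}.
\]
Suppose this rule makes no selection at time $j$. Suppose also that a later rule $A_t=\{V\le b/n\}$, with $b>u$, selects a point with $V_t=v\le u/n$. The test point lies in $B_j$ exactly when its own coordinate $\omega_j$ is at most $a$. Given the history and $v$, and independently over such $j$,
\begin{equation}\label{eq:watch}
\Prob(j\in\D_t)\ge\frac{a(b-u)}n,\qquad\Prob(j\text{ is a competitor})\le\frac{a^2v}{1-u/n}.
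\end{equation}
So the calibration set is thinned by the factor $a$, while the competitors are thinned by $a^2$.
\end{example}

\begin{proposition}\label{prop:scc}
For every $\alpha\in(0,1)$, the selection-conditional coverage of \ADA\ can be arbitrarily close to zero.
\end{proposition}

\begin{proof}
Let $u$ be a large integer, $n=u^2$, $a=u^{-2/3}$ and $b=u+u^{5/6}$. Use the watch rule at all times $j<n$. At time $n$, use $\{V\le b/n\}$ if nothing has been selected, and the empty set otherwise. Given $S_n=1$, we have $V_n\le u/n$ with probability $u/b\to1$. In that case \eqref{eq:watch} shows that $\#\D_n$ is binomial with mean at least $u^{1/6}$, and that the expected number of competitors is at most $2u^{-1/3}$. Hence \eqref{eq:error} holds with probability tending to one.
\end{proof}

This example conditions on a very unlikely history. The next result shows that it must, since $\Xi_t$ has an exponential tail.

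\begin{theorem}\label{thm:local}
For all $P$, all decision driven rules, all $\alpha\in(0,1)$ and all $t\ge1$ with $p_t>0$,
\[
\text{(a)}\quad r_t\le C\alpha\sqrt{\Xi_t},\qquad\qquad\text{(b)}\quad r_t\le2\alpha+C\Big(\frac{\Xi_t}{tp_t}\Big)^{1/4}.
\]
\end{theorem}

\begin{proof}[Proof of (a)]
We may assume $\alpha\le1/4$. By \eqref{eq:level} with $\Lambda=C\Xi_t$,
\[
|E_\beta|\le6\beta\sqrt{Q(A)/t}+\min\{\beta^2Q(A),\Lambda/t\}\le C\beta\sqrt{\Xi_tQ(A)/t}.
\]
Since $|E_\beta|\le p$, we also have $|E_\beta|\le\beta\sqrt{pQ(A)}$. Use the first bound when $tp\ge\Xi_t$ and the second otherwise. In either case \eqref{eq:Qupper} gives $|E_\beta|\le C\beta p\sqrt{\Xi_t}$, and \eqref{eq:layer} finishes the proof.
\end{proof}

Part (b) is proved in Appendix~\ref{app:two}.

\section{FCR Control}\label{sec:fcr}

Let $\FCR^*(\alpha,T)$ be the supremum of the FCR of \ADA\ over all distributions, scores and decision driven rules. It is nondecreasing in $T$, because a rule may stop selecting. Define
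\[
c_*=\max_{x>0}\frac{1-e^{-x}}{\sqrt x}=0.63817\ldots
\]
The maximum is attained at the positive root $x_*=1.25643\ldots$ of $e^x=1+2x$.

\begin{theorem}\label{thm:main}
Let $\alpha\le1/4$, $T\ge\alpha^{-2}$ and $\lambda=\min\{\log\log T,\log(1/\alpha)\}$. Then
\[
c\,\alpha\sqrt\lambda\le\FCR^*(\alpha,T)\le C\alpha\sqrt\lambda,
\]
and $\FCR^*(\alpha,T)=(c_*+o(1))\,\alpha\sqrt\lambda$ as $\lambda\to\infty$. In particular,
\[
\sup_T\FCR^*(\alpha,T)=(c_*+o(1))\,\alpha\sqrt{\log(1/\alpha)}\qquad\text{as }\alpha\to0.
\]
\end{theorem}

Consequently, running \ADA\ at level $c\alpha/\sqrt{\log(1/\alpha)}$ controls the FCR at level $\alpha$ for every rule and horizon, and a correction of this order is necessary.

The lower bound repeats Example~\ref{ex:watch} on longer and longer time scales until one watch passes without a selection. About $e^u$ attempts are needed. Each attempt takes a constant factor of time or more, which limits $u$ to about $\log\log T$. Each failed attempt adds a selection to the denominator of the FCR, while a successful one can be exploited for only about $1/\alpha$ selections. This limits $u$ to about $\log(1/\alpha)$. Appendix~\ref{app:main} shows that no rule does better.

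The rules just described make fewer than $\log T$ selections. With many more selections, the inflation is bounded by a constant.

\begin{theorem}\label{thm:two}
Let $\alpha\in(0,1)$. For all $P$, all decision driven rules, all $T\ge2$ and all $\nu>0$,
\[
\FCR(T)\le2\alpha+\Prob(N_T<\nu)+C\Big(\frac{\log T}\nu\Big)^{1/4}.
\]
Hence $\limsup_T\FCR(T)\le2\alpha$ whenever $N_T/\log T\to\infty$ in probability. Conversely, for each $\eps>0$ there are a distribution and deterministic rules for which $N_T/T$ tends to a positive constant and
\[
\liminf_{T\to\infty}\FCR(T)\ge2\alpha-\alpha^2-\eps .
\]
\end{theorem}

For deterministic rules, calibrating on all $Z_j\in A_t$ is exactly valid by the usual Mondrian argument. In the second part of the theorem, the undercoverage is therefore caused entirely by the extra condition $Z_t\in B_j$ that \ADA\ imposes.

\section{Other Related Work}\label{sec:related}

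The closest work is \citet{sale}, from which we take the setting and the definition of \ADA. Their \texttt{EXPRESS} strategies restore exact validity by demanding agreement on many past rules at once. The current version of \citet{bao} imposes an additional leave-one-out symmetry and obtains exact guarantees. Our results concern strategy (iv) of \citet{sale} and are no objection to that revised procedure. \citet{zheng} obtain exact coverage by working with whole permutations, extending the swapping construction of \citet{jin} for symmetric rules. \citet{humbert} control selective errors by updating a threshold online.

Factors of two are familiar from averages of $p$-values \citep{ruschendorf,meng}. \citet{barber} prove such a bound for Monte Carlo tests whose sampling kernel preserves the null law and has a forward--backward form. They also show that tests based on a constrained set of swaps can fail badly. Their bound does not cover \ADA, because the normalized kernel $G_t(z,\cdot)/m(z)$ preserves the law proportional to $m\,dP$ on $A_t$, which in general differs from $P(\cdot\mid A_t)$. Our proof of the factor two uses instead that each rule has only two cells. \citet{guan} observed that kernel weighting without recalibration can undercover.

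Lemmas~\ref{lem:conc} and~\ref{lem:deplete} are related in spirit to the result of \citet{blanc} that queries returning few bits about subsamples create little adaptive bias. The first rests on an inequality of \citet{pinelis}. The entropy potential in the second adapts the normalized maximum likelihood calculation of \citet{shtarkov} to a partition that changes at every step.

\section{Discussion}

The pairwise symmetry of \ADA\ gives no selection-conditional guarantee, but it does give an FCR guarantee up to a slowly growing factor. The leading constant in Theorem~\ref{thm:main} is asymptotic: $c_*\sqrt{\log(1/\alpha)}$ exceeds two only for $\alpha$ below about $5\times10^{-5}$. We have not computed the absolute constants, so the theorem does not yet supply a usable level correction at conventional $\alpha$. At such levels, Theorem~\ref{thm:two} is the more informative statement.

Two further questions remain open. For fixed $\alpha$, we locate the worst limiting FCR in Theorem~\ref{thm:two} only within $[2\alpha-\alpha^2,2\alpha]$. Our upper bounds also use conditional independence given the decisions, so they do not cover finite exchangeable sequences that cannot be extended.

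\appendix

\section{Preliminaries}\label{app:prelim}

We use three known facts.
\begin{itemize}
\item[(F1)] If $U_j\in[0,1]$ are adapted, then $\exp\sum_j(U_j-2\E[U_j\mid\F_{j-1}])$ is a supermartingale. By Ville's inequality, the sum ever exceeds $x$ with probability at most $e^{-x}$. The same holds for $\sum_j(p_j/2-S_j)$.
\item[(F2)] \citep[Theorem 3.4, in Bernstein form]{pinelis} Let $d_j$ be martingale differences in a separable $L^4$ space, which is $(2,\sqrt3)$-smooth. If $\|d_j\|\le a$ and $3\sum_j\E[\|d_j\|^2\mid\F_{j-1}]\le b^2$, then
\[
\Prob\Big\{\max_t\Big\|\sum_{j<t}d_j\Big\|\ge r\Big\}\le2\exp\Big(-\frac{r^2}{2b^2+2ar/3}\Big).
\]
\item[(F3)] \citep{barbour} A sum of independent indicators, each with mean at most $\theta$, is within total variation distance $\theta$ of the Poisson law with the same mean.
\end{itemize}

\begin{lemma}[Maximal averages]\label{lem:avg}
Let $\gamma\le1/2$ and $W_1,W_2,\ldots\ge0$. Suppose that
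\[
\Prob(W_i>x_i\text{ for all }i\in J)\le\prod_{i\in J}\gamma e^{-x_i/b}
\]
for all finite $J$ and all $x_i\ge0$. Then $\E\sup_k k^{-1}\sum_{i\le k}W_i\le Cb\gamma\log(1/\gamma)$.
\end{lemma}

\begin{proof}
Take $b=1$ and $k_0=\lceil\gamma^{-2}\rceil$. The supremum over $k\le k_0$ is at most $\sum_{i\le k_0}W_i/i$, whose mean is at most $\gamma(1+\log k_0)$. For larger $k$, write $e^{W/2}=1+\int_0^\infty\frac12e^{x/2}\Ind{W>x}\,dx$ and expand the product. This gives $\E\exp(\sum_{i\le k}W_i/2)\le(1+\gamma)^k$. Thus the $k$th average exceeds $x\ge4\gamma$ with probability at most $e^{-kx/4}$. The supremum over $k>k_0$ therefore has mean at most $4\gamma+\sum_{k>k_0}(4/k)e^{-k\gamma}\le C\gamma$.
\end{proof}

The constant $c_*$ comes from the following extremal problem.

\begin{lemma}[Poisson inequality]\label{lem:extremal}
Let $\pi$ be a measure of total mass at most $a$. Let $k\ge0$ and $\nu\in\{0,1,\ldots\}$ be bounded functions satisfying $(\int_E\nu\,d\pi)^2\le2b\int_Ek\,d\pi$ for all $E$, where $a,b>0$. Then
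\[
\int\Prob\{\Poi(k)<\nu\}\,d\pi\le c_*\sqrt{ab}.
\]
\end{lemma}

\begin{proof}
Discard the set where $\nu=0$. Put $x=k/\nu$ and $d\mu=\nu\,d\pi/b$, so that $\int_Ex\,d\mu\ge\mu(E)^2/2$. Taking $E=\{x<s\}$ gives $\int(s-x)_+d\mu\le s^2/2$. By mixing over $s$, we get $\int g(x)\,d\mu\le\int_0^\infty g$ for every convex nonincreasing $g\ge0$ with bounded support. Let $F_\nu(x)=\Prob\{\Poi(\nu x)<\nu\}$. It follows that
\begin{equation}\label{eq:dual}
F_\nu\le\eta+\nu g\ \text{ for all }\nu\ge1\quad\Longrightarrow\quad\int F_\nu(x)\,d\pi\le\eta a+b\int_0^\infty g\qquad(\eta\ge0).
\end{equation}

\emph{Two properties of $F_\nu$.} As a function of $w=e^{-x}$, $F_\nu$ has derivative $\frac{\nu^\nu}{(\nu-1)!}(xe^{-x})^{\nu-1}$. Let $\kappa_\nu$ be the maximum of this derivative. Then $\kappa_1=1$ and $\kappa_2=4/e$, and Stirling's formula gives $\kappa_\nu\le1.09\sqrt\nu$. In particular, $\kappa_\nu\le\nu$.

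Next, we claim that $F_\nu(x)\le e^{-x}$ for $x\ge x_*$. Since $F_\nu$ is convex in $w\in[0,1/e]$ and vanishes at $w=0$, it suffices to check that $F_\nu(x_*)\le\eta_*:=e^{-x_*}=0.28466\ldots$. Equality holds for $\nu=1,2$. For $\nu=3,4,5$ the values are below $0.274$, $0.262$ and $0.250$. For $\nu\ge6$, Stirling's formula gives
\[
F_\nu(x_*)\le\sqrt{\frac\nu{2\pi}}\int_{x_*}^\infty e^{-\nu(s-1-\log s)}\,\frac{ds}s .
\]
Substitute $z^2/2=s-1-\log s$. Then $ds/s=z\,dz/(s-1)\le dz$, and $z>0.237$ on the range of integration. Hence $F_\nu(x_*)\le\Prob\{N(0,1)>0.237\sqrt6\}<0.282$.

\emph{Choice of $\eta$ and $g$.} Put $X=a/b$ and $J(\eta)=\int_0^\infty(e^{-x}-\eta)_+dx=1-\eta+\eta\log\eta$. If $X\le c_*^2$, the trivial bound $a$ suffices. If $X\ge x_*$, take $\eta=e^{-X}$ and $g=(e^{-x}-\eta)_+$. The two properties verify the premise of \eqref{eq:dual}, and the resulting bound is $b(1-e^{-X})\le c_*\sqrt{ab}$.

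Finally, let $c_*^2<X<x_*$ and take $\eta=c_*/(2\sqrt X)\in(\eta_*,1/2)$. Set
\[
\delta=\eta-\eta_*,\qquad h(s)=\sup_{\nu\ge1}\frac{(\kappa_\nu s-1)_+}\nu,\qquad g(x)=\delta\,h\Big(\frac{(e^{-x}-\eta_*)_+}\delta\Big).
\]
This $g$ is convex and nonincreasing. It satisfies the premise of \eqref{eq:dual} because $F_\nu\le\eta_*+\kappa_\nu(e^{-x}-\eta_*)_+$. The bounds on $\kappa_\nu$ give $h(s)\le0.3s^2$ for all $s\ge0$, and $h(s)=s-1$ for $s\ge2$. Therefore $\int_0^\infty\{h(s)-(s-1)_+\}\,ds\le0.3$, and a change of variables gives
\[
\int_0^\infty g\le J(\eta)+0.3\,\delta^2/\eta_*\le J(\eta)+1.06\,\delta^2 .
\]
The function $D(\eta)=c_*^2/(4\eta)-J(\eta)$ satisfies $D(\eta_*)=D'(\eta_*)=0$, and $D'''<0$ on $[\eta_*,1/2]$. So $D(\eta)/\delta^2$ decreases on this interval, and its value at $1/2$ exceeds $1.08$. Thus $\int g\le c_*^2/(4\eta)$, and \eqref{eq:dual} gives the bound $\eta a+bc_*^2/(4\eta)=c_*\sqrt{ab}$.
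\end{proof}

\section{Omitted Proofs}\label{app:proofs}

\subsection{The kernel lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix $x\ge0$ and put $u=2(1+x)$. Call a cell \emph{small} if its mass is less than $u/n$, and \emph{large} otherwise. Split $G_t-\overline G_t$ into the contributions of the two kinds of cells.

For a cell $B$, the function $\mathbf 1_{B\times B}/|B|$ has norm $|B|^{-1/2}$ in $L^4(P\otimes P)$. So the large cells contribute a martingale with $\|d_j\|\le2\sqrt{n/u}$ and $\E[\|d_j\|^2\mid\F_{j-1}]\le6$. By (F2), its norm stays below $8\sqrt{nu}$ except with probability $2e^{-u}$. By H\"older's inequality, its contribution to the integral is then at most $8\sqrt{nu}\,|E|^{3/2}$.

Each small $B_j$ contributes between $0$ and $|E|$. By (F1), there are at most $5u$ of them except with probability $e^{-u}$. Their compensator contributes between $0$ and $2u|E|$.

Thus the asserted inequality holds with $1+x$ in place of $\Xi^{(n)}$, except with probability $3e^{-u}\le e^{-x}$. Define $\Xi^{(n)}$ as the smallest number at least one for which it holds.
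\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deplete}]
By monotonicity it suffices to consider $|E|=u/n$. Put $\eta=u/(2n)$. Let $B_j'=B_j$ if both cells of rule $j$ have mass at least $\eta$, and $B_j'=\Z$ otherwise. Write $q_j'=|B_j'|$. For a small $\theta>0$ depending only on $\eps$, define
\[
f_t=\theta n+\sum_{j<t}\frac{\mathbf 1_{B_j'}}{q_j'},\qquad\tau_t=\int f_t=\theta n+t,\qquad L_t=\int f_t\log\frac{f_t}{\tau_t}.
\]
Let $\psi(s)=(s+1)\log(s+1)-s\log s$, which is concave and satisfies $es\le e^{\psi(s)}\le e(s+1)$. Jensen's inequality on $B_t'$ gives
\[
L_{t+1}-L_t\le\psi\Big(\int_{B_t'}f_t\Big)-\psi(\tau_t)-\log q_t' .
\]
Summing over the at most two possible values of $B_t'$ yields $\E[e^{L_{t+1}-L_t}\mid\F_{t-1}]\le1+2/\tau_t$. Since $L_0=0$, we get $\E e^{L_n}\le e^{2/\theta}$.

Let $\phi(s)=s\log s-s+1\ge0$, so that $L_n=\tau_n\int\phi(f_n/\tau_n)$. If $\int_Ef_n\le2\theta u$, Jensen's inequality on $E$ gives $L_n\ge u\phi(2\theta)\ge(1-\eps)u$, provided $\theta$ is small enough. Hence, except with probability $e^{2/\theta}e^{-(1-\eps)u}$, every $E$ of mass $u/n$ satisfies
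\[
\sum_{j<n}|E\cap B_j'|/q_j'\ge\theta u .
\]
By (F1), except with probability $2e^{-u}$, we also have $\sum_{j<n}\eta/q_j'\le3u$ and $\#\{j<n:q_j<\eta\}\le3u$. The first of these bounds and the Cauchy--Schwarz inequality give
\[
Q'(E):=\sum_{j<n}|E\cap B_j'|^2/q_j'\ge\theta^2u^2/(6n).
\]
If $B_j'\ne B_j$ and $q_j\ge\eta$, then $|B_j^c|<\eta$, so $|E\cap B_j|\ge|E|/2$. Therefore $Q'(E)\le4Q_n(E)+3u|E|^2$. The lemma follows with $c_\eps=\theta^2/50$.
\end{proof}

\subsection{The factor two}\label{app:two}

\begin{proof}[Proof of Theorem~\ref{thm:local}(b)]
We may assume that $\delta:=\sqrt{\Xi_t/(tp)}\le1$. Write $P_A=P(\cdot\mid A)$. We first show that, for $a>0$ and $\eta\ge0$,
\begin{equation}\label{eq:two}
P_A\{k-am\le\eta tp\}\le2a+C\sqrt{\eta+\delta}.
\end{equation}
We may take $a\le1$. Let $E$ be the set in \eqref{eq:two}, and let $s_1=P_A(E)$. Order $E$ by decreasing score, using the auxiliary uniform variable for ties. Let $E(s)$ be the initial segment of $P_A$-mass $s$. For each cell $B$ of each rule $j<t$, put
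\[
y_{jB}(s)=P_A(E(s)\cap B)-aP_A(B),\qquad\Phi(s)=\frac1t\sum_{j,B}y_{jB}(s)^2 .
\]

Integrate $k-am\le\eta tp$ over $E(s')\setminus E(s)$, counting only competitors that lie earlier in $E$. By Lemma~\ref{lem:conc}, replacing $G_t$ by $\overline G_t$ costs at most $C\delta tp^2$. After this replacement, the integral equals
\[
p^2\sum_{j,B}\int_s^{s'}y_{jB}\,dy_{jB}=\tfrac12tp^2\{\Phi(s')-\Phi(s)\}.
\]
Consequently,
\begin{equation}\label{eq:Phi}
\Phi(s')-\Phi(s)\le\gamma:=C(\eta+\delta)\qquad(0\le s\le s'\le s_1).
\end{equation}

The two functions $y_{jB}$ of a rule are nondecreasing and sum to $s-a$. Let $\Delta(s)$ be the root mean square, over $j$, of their difference. Then $\Delta$ is $1$-Lipschitz, $\Delta(0)\le a$, and $2\Phi(s)=(s-a)^2+\Delta(s)^2$.

Suppose that $s_1=2a+h$ with $h>\sqrt{2\gamma}$. Applying \eqref{eq:Phi} on $[0,s_1]$ gives $\Delta(s_1)^2<a^2-2ah$, so $\Delta(s_1)<a-h$. Applying it on $[2a,s_1]$, and using $\Delta(2a)\le\Delta(s_1)+h$, gives $h\{a-\Delta(s_1)\}\le\gamma$. Together these imply $h^2<\gamma$, a contradiction. This proves \eqref{eq:two}.

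An error implies $K-\alpha M<0$, and $K-\alpha M$ has variance at most $m$. By Chebyshev's inequality, $\err(z)>v$ implies
\[
k-\alpha m\le\sqrt{m/v}\le\frac{\delta\,(m+tp)}{2\sqrt v}.
\]
Apply \eqref{eq:two} with $\eta=\delta/(2\sqrt v)$ and $a=\alpha+\eta$, and integrate over $v\in(0,1)$. The result is $r_t\le2\alpha+C\sqrt\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Put $U=\sum_{t\le T}S_t(r_t-2\alpha)_+^4$. Since $r_0=0$, Theorem~\ref{thm:local}(b) gives $\E U\le C\sum_{t=1}^T\E\Xi_t/t\le C\log T$. On $\{N_T\ge\nu\}$, the ratio in \eqref{eq:fcr} is at most $2\alpha+(U/\nu)^{1/4}$. Jensen's inequality gives the upper bound.

For the lower bound, use the features and score of Example~\ref{ex:watch} with a different law for $V$. Given a measurable $a:[0,1]\to(0,1]$ bounded away from zero, let $V$ have density proportional to $1/a$, and put $A_j=\{\omega_j\le a(V)\}$. The $S_j$ are i.i.d.\ with some mean $p>0$, and $V$ is uniform given selection.

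Let $F(v)=\int_0^va$. Given $S_t=1$ and $V_t=v$, the contributions of the indices $j<t$ to \eqref{eq:error} are i.i.d. The conformal $p$-value therefore converges in probability to
\[
\pi(v)=\frac{a(v)F(v)+(1-a(v))(v-F(v))}{a(v)F(1)+(1-a(v))(1-F(1))}.
\]
Since $N_T/T\to p$, it follows that $\liminf_T\FCR(T)$ is at least the Lebesgue measure of $\{\pi<\alpha\}$.

Fix $\beta\in(0,\alpha)$ and $s=\beta(1-\beta)$. For the moment allow $a$ to vanish. Set $a=0$ on $[0,\beta^2]$ and $a=1$ on $[2\beta-\beta^2,1]$. In between, parametrize
\[
v=\beta+s(\sin\theta-\cos\theta),\qquad a(v)=\frac{\sin\theta}{\sin\theta+\cos\theta},\qquad0\le\theta\le\pi/2 .
\]
On this middle interval, $F(v)=s-s\cos\theta$ and $v-F(v)=\beta^2+s\sin\theta$. Also $F(1)=1-\beta$. Substitution shows that $\pi=\beta$ on the middle interval, while $\pi(v)=v/\beta\le\beta$ on $[0,\beta^2)$. The denominator of $\pi$ is at least $\min\{\beta,1-\beta\}$. So replacing $a$ by $a\vee a_0$, with $a_0>0$ small, keeps $\pi<\alpha$ on $[0,2\beta-\beta^2]$. Taking $\beta$ close to $\alpha$ completes the proof.
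\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

A union bound over dyadic horizons gives $\E\max_{t\le T}\Xi_t\le C\log\log T$. Thus \eqref{eq:fcr} and Theorem~\ref{thm:local}(a) yield
\[
\FCR^*(\alpha,T)\le C\alpha\sqrt{\log\log T}.
\]
Together with $\FCR^*\le1$, this gives $\FCR^*\le C_{\lambda_0}\alpha$ whenever $\lambda\le\lambda_0$. Selecting every point, with continuous scores, gives
\[
\FCR(T)=\frac1{T+1}\sum_{t\le T}\frac{\lfloor\alpha(t+1)\rfloor}{t+1}\ge c\alpha .
\]
Since $\lambda\ge1$, it remains only to prove the asymptotic formula. Below, $\eps>0$ is small and fixed, and $o(1)$ refers to $\lambda\to\infty$. We often use that $1/\alpha\ge e^\lambda$.

\subsubsection*{Lower bound}

Use the distribution of Example~\ref{ex:watch}, and set
\[
u=\lfloor(1-\eps)\lambda\rfloor,\quad a=\sqrt{x_*/u},\quad b=\frac{1+\eps}{\alpha a},\quad I=\lceil ue^u\rceil,\quad n_i=\lceil\alpha^{-3/2}\rceil u^{2i}.
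\]
Nothing is selected before time $n_0$. Trial $i\le I$ occupies $[n_{i-1},n_i)$. It uses the watch rule with parameters $(u,a,n_i)$ until its first selection, and selects nothing for the rest of the trial. A trial \emph{succeeds} if it makes no selection.

At the first success, say in trial $i$, put $n=n_i$. Use the rule $\{V\le b/n\}$ until it has made $uI$ selections or time $2n$ is reached, and then stop selecting. For large $\lambda$ we have $b\le n_0$. We also have $2n_I\le T$, since $I\log u=o(\log T)$ and $T\ge\alpha^{-2}$.

Each trial succeeds with probability at least $(1-u/n_i)^{n_i}\ge e^{-u}/2$, and $u^2I/b=o(1)$. So with probability $1-o(1)$, some trial succeeds and the final phase makes all $uI$ selections. These form at least a fraction $u/(u+1)$ of all selections.

Consider a time $t$ in the final phase and a test point with $V_t=su/n$, where $s\in[0,1]$. By \eqref{eq:watch}, the successful trial contributes to $\#\D_t$ a binomial variable with mean at least $(1+\eps/2)/\alpha$. This variable exceeds $1/\alpha$ with probability $1-o(1)$. The trial contributes no competitor with probability at least $e^{-x_*s}-o(1)$.

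Any other competitor must have $V_j\le u/n$. Given the history, the expected number of such indices is
\begin{itemize}
\item at most $2/u$ among the unselected points before the successful trial;
\item $O(u^{-2})$ among the selected points of earlier trials;
\item at most $u^2I/b$ among the points of the final phase.
\end{itemize}
All three are $o(1)$. Hence, uniformly over the final phase,
\[
r_t\ge\frac ub\Big(\frac{1-e^{-x_*}}{x_*}-o(1)\Big)=\frac{c_*-o(1)}{1+\eps}\,\alpha\sqrt u .
\]
The lower bound follows from \eqref{eq:fcr} on letting $\eps\to0$.

\subsubsection*{Upper bound}

We define regular times, prove the sharp bound at those times, and then show that the other times contribute little. Extend the rules by selecting nothing after time $T$. Only times $t\ge1/\alpha-1$ matter, since $r_t=0$ before then.

\paragraph{Step 1: windows and regular times.}
For $n=(1+\eps)^w$, $w=0,1,\ldots$, let $I_w$ be the set of integers in $[\eps n,(1+\eps)n)$. We assign to this \emph{window} the times $t\in[n,(1+\eps)n)$. Only windows with $n\ge1/(2\alpha)$ are needed.

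The window \emph{opens} at the first $\sigma_w\in I_w$ at which either a selection occurs or the sum of the $p_j$ in the window exceeds $1/2$. Set $\sigma_w=\infty$ if there is no such time. For $j\in I_w$, define the \emph{muted} cell to be $\Z$ if $j\le\sigma_w$ and $B_j$ otherwise.

For $j<\sigma_w$ in the window, $|E\cap B_j|^2/q_j$ lies between $|E|^2-2p_j|E|$ and $(1+2p_j)|E|^2$. Every term of $Q_t(E)$ lies in $[0,|E|]$. Therefore
\begin{equation}\label{eq:mute}
\text{muting changes the contribution of $I_w$ to $Q_t(E)$ by at most $2|E|$.}
\end{equation}

Given $\F_{\sigma_w}$, the muted cells are those of a decision driven rule applied to fresh data. Let $\xi_w$ be the variable of Lemma~\ref{lem:conc} for these cells, with horizon $\#I_w$. Put $n'=\#(I_w\cap[0,n))$ and $u=(1+3\eps)\lambda$. Call the window \emph{exceptional} if
\begin{itemize}
\item $\xi_w>3\lambda$; or
\item more than $6\lambda^2$ muted cells have mass below $\lambda^2/n$; or
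\item the event of Lemma~\ref{lem:deplete} occurs for the first $n'$ muted cells, with this $u$.
\end{itemize}
By the two lemmas and (F1),
\begin{equation}\label{eq:exc}
\Prob(I_w\text{ is exceptional}\mid\F_{\sigma_w})\le C_\eps e^{-(1+\eps)\lambda}.
\end{equation}
At time $t$ we use only cells with $j<t$. If $\sigma_w\ge t$, all these muted cells equal $\Z$, so at that time we may treat the window as nonexceptional with $\xi_w=1$.

Call $t$ \emph{regular} if its window is nonexceptional in this sense and
\begin{equation}\label{eq:regular}
Q_s(A_t)\le C_0p_t(sp_t+\eps tp_t+\lambda)\quad\text{for all }s\le t,
\end{equation}
where $C_0$ is a sufficiently large absolute constant.

At least half of the indices $j<t$ lie in $I_w$, and $\#I_w\le2t$. So Lemma~\ref{lem:conc}, \eqref{eq:comp} and \eqref{eq:mute} give \eqref{eq:Lambda} with $\Lambda=C\xi_w$. If \eqref{eq:regular} holds and $tp\ge\lambda$, then $Q(A)\le Ctp^2$, and \eqref{eq:level} gives
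\begin{equation}\label{eq:crudelevel}
|E_\beta|\le C\beta p+C\min\{\beta^2tp^2,\ \xi_w/t\}.
\end{equation}
Thus \eqref{eq:regular} alone implies
\begin{equation}\label{eq:crude}
p_tr_t\le C\alpha p_t+C(\lambda+\xi_w)/t ,
\end{equation}
the case $tp<\lambda$ being trivial.

\paragraph{Step 2: the sharp bound at regular times.}
Put $\eps'=\eps^{1/8}$. We show that at every regular time
\begin{equation}\label{eq:sharp}
r_t\le\rho:=(c_*+C\eps'+o(1))\,\alpha\sqrt\lambda,
\end{equation}
where the $o(1)$ term is deterministic.

If $tp<\lambda$, then $|E_\beta|\le p\min\{1,C\beta^2\lambda\}\le Cp(\beta^2\lambda)^{3/4}$, so $r_t=o(\alpha)$ by \eqref{eq:layer}. Otherwise put $y=\alpha tp$. Use \eqref{eq:crudelevel} with $\xi_w\le3\lambda$, bounding $\min\{a,b\}$ either by $a^{3/4}b^{1/4}$ or by $b$. Then \eqref{eq:layer} gives
\[
r_t\le C\alpha+C\alpha\min\{y^{1/2}\lambda^{1/4},\ \lambda/y\}.
\]
This proves \eqref{eq:sharp} unless $c\sqrt\lambda\le y\le C\sqrt\lambda$, which we now assume. In this range, $\lambda/t$ and $\alpha^2tp^2$ both have order $\alpha p\sqrt\lambda$, and $tp$ exceeds any fixed power of $\lambda$.

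\emph{Discard} the indices $j<\eps n$, the index $\sigma_w$, and the indices in $I_w$ with $q_j<\lambda^2/n$. \emph{Keep} the remaining indices $j<t$. Superscripts $d$ and $\circ$ denote restriction to discarded and kept indices. By \eqref{eq:regular}, the bound $6\lambda^2$ on the number of small cells, Lemma~\ref{lem:conc} and \eqref{eq:mute},
\begin{equation}\label{eq:QA}
Q^d(A)\le C\eps tp^2,\qquad Q(A)\le(1+C\eps)tp^2 .
\end{equation}

Let $H=E_{\alpha/\eps'}$. By \eqref{eq:level}, $Q(H)\le C\alpha^2tp^2/\eps'^2\le C_\eps\lambda/t$. On the other hand, the event of Lemma~\ref{lem:deplete} does not occur. Together with \eqref{eq:mute}, this shows that every set of mass $u/n'$ has $Q$-value at least $c_\eps\lambda^2/t$. For large $\lambda$ it follows that
\begin{equation}\label{eq:H}
|H|\le u/n'\le(1+C\eps)\lambda/t .
\end{equation}
Outside $H$ we have $\err\le(15\eps')^2$ by \eqref{eq:layer}. Thus \eqref{eq:crudelevel} gives
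\[
\int_{A\setminus H}\err\le\int_0^{(15\eps')^2}|E_{15\alpha/\sqrt v}|\,dv\le C\alpha p+C\eps'^2\lambda/t .
\]

On $H$ we remove two events. By Markov's inequality, \eqref{eq:basic} and \eqref{eq:QA},
\[
\int_H\Prob\{\alpha M^d>\eps'\}\le\frac\alpha{\eps'}\sqrt{Q(H)Q^d(A)}\le C\eps'^2\alpha^2tp^2 .
\]
By Chebyshev's inequality,
\[
\Prob\{M^\circ>(1+\eps')m^\circ+\eps'/\alpha\}\le\alpha/(4\eps'^2).
\]
Outside these events, an error implies $1+K\le(1+\eps')\alpha m^\circ+3\eps'$. Since $1+K\ge1$, it then implies
\[
K<\nu:=\lfloor\alpha'm^\circ\rfloor,\qquad\alpha'=\frac{1+\eps'}{1-3\eps'}\,\alpha .
\]

Let $K'\le K$ count the kept competitors whose points lie in $H$, and let $k'$ be its mean. Each of its indicators has mean at most $|H|n/\lambda^2\le2/\lambda$. By (F3), $\Prob(K'<\nu)\le\Prob\{\Poi(k')<\nu\}+2/\lambda$. For $E\subseteq H$, \eqref{eq:basic} gives
\[
\Big(\int_E\nu\Big)^2\le\alpha'^2Q^\circ(E)Q^\circ(A)\le2\alpha'^2Q(A)\int_Ek' .
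\]
Lemma~\ref{lem:extremal}, \eqref{eq:QA} and \eqref{eq:H} now yield
\[
\int_H\Prob\{\Poi(k')<\nu\}\le c_*\sqrt{|H|\,\alpha'^2Q(A)}\le(c_*+C\eps')\,\alpha p\sqrt\lambda .
\]
All the other terms sum to at most $(C\eps'^2+o(1))\,\alpha p\sqrt\lambda$. This proves \eqref{eq:sharp}.

\paragraph{Step 3: the case $\lambda=\log\log T$.}
There are at most $C_\eps\log T=C_\eps e^\lambda$ relevant windows. By \eqref{eq:exc} and Lemma~\ref{lem:conc}, except with probability $C_\eps e^{-\eps\lambda}$, none of them is exceptional and $\max_{t\le T}\Xi_t\le3\lambda$. In that case every time is regular, by \eqref{eq:Qupper}. By Theorem~\ref{thm:local}(a) and the Cauchy--Schwarz inequality, the excluded event contributes at most $C_\eps\alpha\sqrt\lambda\,e^{-\eps\lambda/2}$ to \eqref{eq:fcr}. Hence $\FCR(T)\le\rho+o(\alpha\sqrt\lambda)$.

\paragraph{Step 4: the case $\lambda=\log(1/\alpha)$.}
A union bound over time is no longer available, so we charge irregular times to selections. Put $g_t=(r_t-\rho)_+$ and $\Pi_t=\sum_{j\le t}p_j$. We construct a random variable $W^*$ such that
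\begin{equation}\label{eq:charge}
\sum_{s\le t}p_sg_s\le(N_{t-1}+2\Pi_t)\,W^*\quad\text{for all }t,\qquad\E W^*\le C_\eps\lambda^2\alpha^{1+\eps}.
\end{equation}

\emph{Exceptional windows.} Consider the times assigned to $I_w$ that satisfy \eqref{eq:regular}. By \eqref{eq:crude} and \eqref{eq:sharp}, they contribute to $\sum_sp_sg_s$ only after the window opens. Their total contribution is at most $CW_w$, where $W_w=(\lambda+\xi_w)\Ind{I_w\text{ is exceptional}}$. From \eqref{eq:exc} and the tail of $\xi_w$,
\[
\Prob(W_w>x\mid\F_{\sigma_w})\le C_\eps\alpha^{1+\eps}e^{-x/(3\lambda)}\qquad(x\ge0).
\]
Split the windows into $C_\eps$ classes, each consisting of disjoint windows. Within a class, list the $W_w$ of the opened windows in order, padding the list with zeros. Successive conditioning shows that this list satisfies the hypothesis of Lemma~\ref{lem:avg}. At most $N_{t-1}+2\Pi_t$ windows of a class open before time $t$. So these times obey a bound of the form \eqref{eq:charge}.

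\emph{Failures of \eqref{eq:regular}.} Give a mass $q>0$ the \emph{level} $\ell(q)=\lfloor\log_2(1/q)\rfloor$, and let $b_j=\min\{p_j,1-p_j\}$. A level $\ell\ge2$ \emph{opens} at the first time $\tau_\ell$ with $\ell(q_{\tau_\ell})=\ell$. For an opened level, define
\[
\zeta_\ell=\sup_s\sum_{\tau_\ell<j<s}\Big(\Ind{\ell(q_j)=\ell}-2b_j\Ind{\ell(b_j)=\ell}\Big)\ge0,
\]
where a step with $b_j=0$ contributes zero. By (F1), the exponential of each of these sums is a supermartingale. At each step at most one of them changes, and its identity is known in advance. Their product is therefore a supermartingale, even if each factor is stopped when it first exceeds its own threshold. Listing the levels in order of opening, we obtain
\[
\Prob(\zeta_{(i)}>x_i\text{ for all }i\in J)\le e^{-\sum_{i\in J}x_i}\qquad(x_i\ge0).
\]
So the variables $(\zeta_{(i)}-2\lambda)_+$ satisfy the hypothesis of Lemma~\ref{lem:avg} with $\gamma=\alpha^2$ and $b=1$. Opening a level requires $S_j=1$ or $p_j\ge3/4$. Hence at most $N_{t-1}+2\Pi_t$ levels open before time $t$.

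Let $|A|=p$ and $\ell_0=\ell(p)$. Then
\[
\frac{|A\cap B_j|^2}{pq_j}\le\min\Big\{\frac p{q_j},\frac{q_j}p\Big\}\le2^{1-|\ell(q_j)-\ell_0|}.
\]
Cells of level at most one contribute at most $4p$ each. The number of indices $j<s$ at an opened level $\ell\ge2$ is at most $1+\zeta_\ell+2\sum_{j<s}b_j\Ind{\ell(b_j)=\ell}$. Since $b_j2^{\ell(b_j)}\le1$, summing over levels gives
\[
\frac{Q_s(A)}p\le12sp+18\lambda+D_{\ell_0}(s),\qquad D_{\ell_0}(s)=\sum_{\ell:\,\tau_\ell<s}2^{1-|\ell-\ell_0|}(\zeta_\ell-2\lambda)_+ .
\]
Thus \eqref{eq:regular} can fail at a time $s\ge1$ only if $D_{\ell(p_s)}(s)>\eps sp_s$. If $s\le t$ and $\ell(p_s)=\ell_0$, this forces $s<2^{\ell_0+1}D_{\ell_0}(t)/\eps$. The sum of $p_s$ over all failing times $s\le t$ is therefore at most
\[
\frac2\eps\sum_{\ell_0}D_{\ell_0}(t)\le\frac{12}\eps\sum_{\ell:\,\tau_\ell<t}(\zeta_\ell-2\lambda)_+ .
\]
Since $g_s\le1$, Lemma~\ref{lem:avg} bounds these times in the form \eqref{eq:charge} as well. Adding the contributions defines $W^*$ and proves \eqref{eq:charge}.

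\emph{From \eqref{eq:charge} to the FCR.} By \eqref{eq:fcr}, it remains to show that
\[
\E\Big[\frac{\sum_{t\le T}S_tg_t}{1\vee N_T}\Big]=O(\alpha).
\]
Replace $g_t$ by zero from the first time at which $\Pi_t>2N_{t-1}+2\lambda+1$. The modified $g_t$ is still $\F_{t-1}$-measurable. By (F1), such a time exists with probability at most $\alpha$, so the expectation changes by at most $\alpha$. We now have
\[
\sum_{s\le t}p_sg_s\le C\lambda(N_{t-1}+1)W^*\quad\text{for all }t.
\]
The event $\{N_T\le\alpha^{-2}\}$ contributes at most
\[
\E\sum_{t\le T:\,N_{t-1}<\alpha^{-2}}\frac{S_tg_t}{N_{t-1}+1}
=\E\sum_{t\le T:\,N_{t-1}<\alpha^{-2}}\frac{p_tg_t}{N_{t-1}+1}\le C\lambda^2\,\E W^*,
\]
where the last step is summation by parts. By (F1), $\sum_tS_tg_t\le2\sum_tp_tg_t+\lambda$ except with probability $\alpha$. So the event $\{N_T>\alpha^{-2}\}$ contributes at most $\alpha+\lambda\alpha^2+C\lambda\,\E W^*$. Since $\lambda^4\alpha^\eps\to0$, the total is $O(\alpha)$.

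In both cases, $\FCR(T)\le(c_*+C\eps^{1/8}+o(1))\,\alpha\sqrt\lambda$, uniformly over distributions, scores and rules. Letting $\eps\to0$ completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
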